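\documentclass[12pt]{article}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\by}{\boldsymbol{y}}
\newcommand{\sel}{\textnormal{\textsc{sel}}}
\newcommand{\pred}{\textnormal{\textsc{pred}}}
\newcommand{\lb}{\textnormal{\textsc{lb}}}
\newcommand{\scR}{\mathcal{R}}

\begin{document}

\title{Active Learning on Trees: A Short Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of choosing which nodes of an adversarially labeled
tree to query in order to predict the labels of the others. Cesa-Bianchi,
Gentile, Vitale and Zappella proved that greedy centroid selection, followed by
a simple prediction rule, makes in the worst case at most ten times as many
mistakes as can be forced on any learner having one eighth of the queries. We
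give a short self-contained proof of this theorem, for the same algorithm and
the same query ratio, with six in place of ten. The case analysis at the core
of the original proof is replaced by a single count of the edges of an
auxiliary tree.
\end{abstract}

\section{Introduction}\label{s:intro}
When data items are linked in a network, neighbors often belong to the same
class. A few labels can then be extended to the whole network, for instance
through a minimum cut~\cite{BC01}. An active learner also decides which labels
to ask for. For trees with adversarial binary labels, Cesa-Bianchi, Gentile,
Vitale and Zappella~\cite{CGVZ10} showed that a greedy rule does this optimally
up to constant factors. The rule repeatedly queries a centroid of the largest
component left by the previous queries. Their main result~\cite[Theorem~7]{CGVZ10}
holds on every tree and for every bound on the cutsize, although the algorithm
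is not told that bound.

To see what has to be proved, take a long path with a star attached to one end.
A competitor can shatter the star by querying its center, while the greedy rule
is still halving segments of the path. So a component that is large for the
greedy rule may be harmless for the competitor. On the other hand, the greedy
rule neglects a component only while it has others, at least as large, to work
on. A competitor with fewer queries should have to miss a good part of those.

The proof in~\cite{CGVZ10} makes this precise in two stages. It first bounds the
rate at which the largest component shrinks, by pruning and then augmenting a
tree that records the splits (Lemma~3 there). It then sorts the queries into
four types, defines an equivalence relation on one of the types, applies the
first stage within each class, and builds three mappings into the competitor's
components (Lemma~6 there).

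In this work both stages are replaced by one count. We attach the troublesome
components as extra leaves to the tree of splits, and give each member of this
tree a weight equal to two minus its number of children. The total weight is
known exactly, a query of the competitor destroys at most two units, and each
surviving unit pays for half a troublesome component. The argument
(Lemma~\ref{l:count}) needs no shrinkage bound and no classification of the
queries. It also lowers the constant of the theorem from $10$ to $6$.

We keep the framework of~\cite{CGVZ10}. The four elementary
Lemmas~\ref{l:centroid}--\ref{l:upper} appear there in essentially the same form,
and we prove them again for completeness. The tree of splits comes from that
paper too, as does the idea of charging the components hit by the competitor to
regions cut off by centroids. Our contribution is the weighted count.

We know of no other proof of the theorem. Related work has centered on the
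objective $\Psi$ of Guillory and Bilmes~\cite{GB09}. Cohen-Addad, Lattanzi and
Meierhans~\cite{CLM25} match its optimum on general graphs using a logarithmic
factor more queries. John, Meierhans and Probst Gutenberg~\cite{JMP26}
approximate it within the query budget, and optimize it exactly on weighted
trees. These results concern other algorithms, and they do not compare mistakes
cutsize by cutsize. The greedy rule itself is also used in network
dismantling~\cite{BDSZ16}. In that setting, Ahluwalia and
Mukhopadhyay~\cite[Lemma~6]{AM26} bound the number of centroid removals needed to
reach a given component size, which corresponds to the first of the two stages
above.

\section{Preliminaries and basic notation}\label{s:prel}
Fix a tree $T=(V,E)$. Under a labeling $\by\in\{-1,+1\}^V$, a
\textbf{$\phi$-edge} is an edge whose endpoints have different labels, and the
\textbf{cutsize} $\Phi_T(\by)$ is the number of $\phi$-edges. The learner knows
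$T$, chooses a \textbf{query set} $L\subseteq V$, sees the labels on $L$, and
predicts all other labels.

We identify subtrees with their node sets, and write $T\setminus L$ for the
forest left when the nodes of $L$ are deleted. A \textbf{boundary edge} of a set
$H\subseteq V$ is an edge with exactly one endpoint in $H$. The set of these
edges is $\partial H$.

A node outside $L$ is a \textbf{fork} of $L$ if edge-disjoint paths join it to
three distinct nodes of $L$. Let $L^+$ consist of $L$ and its forks. The
components of $T\setminus L^+$ are the \textbf{hinge-trees} of $L$. The nodes of
$L^+$ adjacent to a hinge-tree are its \textbf{connection nodes}.

For an integer $K\ge0$, the \textbf{component function} $\Upsilon(L,K)$ is the
total size of the $K$ largest components of $T\setminus L$. Here and below,
``the $K$ largest'' means all of them if there are fewer than $K$. A connected
set that avoids $L$ lies in a single component of $T\setminus L$. Hence
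\begin{equation}\label{e:cover}
\text{$K$ or fewer connected sets avoiding $L$ cover at most $\Upsilon(L,K)$ nodes.}
\end{equation}

\section{The active learning algorithm}\label{s:algo}
We recall the two procedures of~\cite{CGVZ10}. A \textbf{centroid} of a tree $C$
is a node $i$ for which the largest component of $C\setminus\{i\}$ is as small as
possible.

\smallskip
At step $s=1,2,\dots$, the \textbf{selection algorithm} \sel\ takes a largest
component $T_s$ of $T\setminus\{i_1,\dots,i_{s-1}\}$ and picks a centroid $i_s$
of $T_s$. After a number $t$ of steps determined by the query budget, it sets
$L_{\sel}=\{i_1,\dots,i_t\}$ and queries $L_{\sel}^+$.

\smallskip
The \textbf{prediction algorithm} \pred\ labels a hinge-tree with the common
label of its connection nodes when these agree. Otherwise it follows the closer
connection node.

\smallskip
The analysis holds for every $t\ge1$, for every way of breaking ties, and
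whatever \pred\ does when the connection nodes disagree.

\section{Analysis}\label{s:analysis}
Let $m_A(L,\by)$ be the number of mistakes that a prediction algorithm $A$ makes
on $V\setminus L$, and let $m_A(L,K)$ be its maximum over the labelings of cutsize
at most $K$. The benchmark $\lb(L,K)$ is the largest expected number of mistakes
that an adversary, drawing a random labeling of cutsize at most $K$, can force on
every prediction algorithm with query set $L$. The algorithm may be randomized
and may know $K$. Our goal is the inequality
\[
 m_{\pred}(L_{\sel}^+,K)\le 6\,\lb(L,K)
 \qquad\text{whenever } |L|\le\tfrac18|L_{\sel}^+|~.
\]
We begin with two standard facts about trees. The first goes back to
Jordan~\cite{J69}.

\begin{lemma}\label{l:centroid}
If $i$ is a centroid of a tree $C$, then each component of $C\setminus\{i\}$ has
at most $|C|/2$ nodes.
\end{lemma}
\begin{proof}
Suppose a component $D$ has more, and let $j$ be the neighbor of $i$ in $D$. Each
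component of $C\setminus\{j\}$ lies in $D\setminus\{j\}$ or in $C\setminus D$.
Both sets are smaller than $D$, so $i$ is not a centroid.
\end{proof}

\begin{lemma}\label{l:fork}
For every $L\subseteq V$ we have $|L^+|\le2|L|$, and each hinge-tree of $L$ has at
most two boundary edges.
\end{lemma}
\begin{proof}
Both claims are clear if $|L|\le1$. Otherwise let $U$ be the smallest subtree
containing $L$. Its leaves belong to $L$, and the forks are the nodes outside $L$
of degree at least three in $U$. A tree has fewer nodes of degree at least three
than leaves, so $|L^+|\le2|L|$.

Suppose a hinge-tree $H$ has three boundary edges. Their outer endpoints
$a,b,c\in L^+\subseteq U$ are distinct leaves of the subtree $H\cup\{a,b,c\}$, so
the paths between them branch at a node of $H$. This node has degree at least
three in $U$. It therefore belongs to $L^+$, a contradiction.
\end{proof}

\subsection{Lower bounds}
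One unit of cutsize is enough for the adversary to hide the label of a whole
hinge-tree.

\begin{lemma}\label{l:lower}
For every $L\subseteq V$ and $K\ge0$ we have $\lb(L,K)\ge\frac12\Upsilon(L^+,K)$.
\end{lemma}
\begin{proof}
Take the $K$ largest hinge-trees of $L$. For each of them that has two boundary
edges, mark one of the two. As $T$ is a tree, we can fix a labeling whose
$\phi$-edges are exactly the marked edges. Now toss a fair coin for each chosen
hinge-tree, and on heads flip all its labels.

A flip changes the status of the boundary edges of that hinge-tree and of no
other edge, and distinct hinge-trees have disjoint boundaries. By
Lemma~\ref{l:fork}, each chosen hinge-tree thus ends with at most one $\phi$-edge
on its boundary. There are no other $\phi$-edges, so the cutsize is at most $K$.
The labels on $L$ do not depend on the coins. Hence any algorithm errs with
probability $\frac12$ on each of the $\Upsilon(L^+,K)$ nodes of the chosen
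hinge-trees.
\end{proof}

\subsection{Upper bounds}
The component function also controls the mistakes of \pred.

\begin{lemma}\label{l:upper}
For every nonempty $L\subseteq V$ and $K\ge0$ we have
$m_{\pred}(L^+,K)\le\Upsilon(L,K)$.
\end{lemma}
\begin{proof}
If no $\phi$-edge touches a hinge-tree, then its nodes and its connection nodes
all have the same label, and \pred\ makes no mistake on it. An edge touches at
most one hinge-tree. So the mistakes lie in at most $K$ hinge-trees,
and~\eqref{e:cover} applies.
\end{proof}

It remains to compare the components left by \sel\ with those left by a
competitor. Part~(a) of the next lemma is all that the main theorem needs.
Part~(b) comes from the same count and is used only in Corollary~\ref{c:psi}.

\begin{lemma}\label{l:count}
Let $L\subseteq V$ satisfy $|L|\le\frac12|L_{\sel}|$. Then
\begin{itemize}
\item[(a)] $\Upsilon(L_{\sel},K)\le3\,\Upsilon(L,K)$ for every $K\ge0$;
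\item[(b)] $\Upsilon(L_{\sel},1)\le\Upsilon(L,1)$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $t=|L_{\sel}|$ and $M=\Upsilon(L_{\sel},1)$. Since \sel\ always splits a
largest component, $|T_s|\ge M$ for all $s\le t$.

(a) Among the $K$ largest components of $T\setminus L_{\sel}$, let
$Z_1,\dots,Z_z$ be those that meet $L$. Applying~\eqref{e:cover} to the others
gives
\[
 \Upsilon(L_{\sel},K)\le\Upsilon(L,K)+zM~.
\]
So it suffices to show that $\Upsilon(L,K)\ge zM/2$.

The sets $T_1,\dots,T_t,Z_1,\dots,Z_z$ are the members of a rooted tree $\scR$.
The root is $T_1=V$. Every other member was created as a component of some
$T_s\setminus\{i_s\}$, and this $T_s$ is its parent. For $C\in\scR$, define its
\emph{piece} and its \emph{weight} by
\[
 P(C)=C\setminus(\text{union of the children of }C),\qquad
 w(C)=2-(\text{number of children of }C)~.
\]
The children of a member are disjoint subsets of it, so the pieces are pairwise
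disjoint. The piece of $Z_j$ is $Z_j$ itself. The piece of $T_s$ consists of
$i_s$ and some whole components of $T_s\setminus\{i_s\}$, so it is connected. By
Lemma~\ref{l:centroid}, each child takes away at most half of $T_s$, whence
\begin{equation}\label{e:piece}
 |P(T_s)|\ge\tfrac12\,w(T_s)\,|T_s|~.
\end{equation}

As $\scR$ has $t+z$ members and $t+z-1$ edges,
\[
 \sum_{C\in\scR}w(C)=2(t+z)-(t+z-1)=t+z+1~.
\]
Discard every member whose piece meets $L$, and in particular every $Z_j$. By
disjointness at most $|L|\le t/2$ members are discarded, and each has weight at
most $2$. So the survivors have total weight greater than $z$.

Choose $z$ survivors of positive weight, or all of them if there are fewer.
Weights are integers, so in either case the chosen weights add up to at least
$z$. The chosen pieces are disjoint, connected and avoid $L$, and there are at
most $z\le K$ of them. By~\eqref{e:piece} they cover at least $zM/2$ nodes.
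Now~\eqref{e:cover} gives $\Upsilon(L,K)\ge zM/2$.

(b) Build $\scR$ from $T_1,\dots,T_t$ alone. The same count, with $z=0$, leaves a
survivor $T_s$ of positive weight. If it has no child, then
$|P(T_s)|=|T_s|\ge M$. If it has one child $T_r$, then
$|P(T_s)|=|T_s|-|T_r|\ge|T_r|\ge M$ by Lemma~\ref{l:centroid}. Hence
$\Upsilon(L,1)\ge M$ by~\eqref{e:cover}.
\end{proof}

The main result follows. It is \cite[Theorem~7]{CGVZ10} with $6$ in place of
$10$.

\begin{theorem}\label{t:main}
For every tree $T=(V,E)$ and every cutsize budget $K\ge0$,
\[
 m_{\pred}(L_{\sel}^+,K)\le
 \min_{L\subseteq V\,:\,|L|\le\frac18|L_{\sel}^+|}6\,\lb(L,K)~.
\]
\end{theorem}
\begin{proof}
For any such $L$, two uses of Lemma~\ref{l:fork} give
$|L^+|\le2|L|\le\frac14|L_{\sel}^+|\le\frac12|L_{\sel}|$. Thus
Lemma~\ref{l:count} applies to $L^+$, and
\[
 m_{\pred}(L_{\sel}^+,K)
 \overset{\text{(Lem.~\ref{l:upper})}}{\le}
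 \Upsilon(L_{\sel},K)
 \overset{\text{(Lem.~\ref{l:count}(a))}}{\le}
 3\,\Upsilon(L^+,K)
 \overset{\text{(Lem.~\ref{l:lower})}}{\le}
 6\,\lb(L,K)~.\qedhere
\]
\end{proof}

We also recover the two companion results
\cite[Theorem~12 and Corollary~13]{CGVZ10}. They involve the reciprocal of the
objective of~\cite{GB09}, which for nonempty $L$ is
\[
 \Psi^*(L)=\max_{\emptyset\ne H\subseteq V\setminus L}\frac{|H|}{|\partial H|}~,
 \qquad\text{with }\Psi^*(V)=0~.
\]

\begin{corollary}\label{c:psi}
Let $L$ be nonempty with $|L|\le\frac14|L_{\sel}|$, a bound that holds whenever
$|L|\le\frac18|L_{\sel}^+|$. Then $\Psi^*(L_{\sel})\le2\,\Psi^*(L)$, and every
labeling $\by$ satisfies
\[
 m_{\pred}(L_{\sel}^+,\by)\le2\,\Psi^*(L)\,\Phi_T(\by)~.
\]
\end{corollary}
\begin{proof}
Let $M=\Upsilon(L_{\sel},1)$. By Lemma~\ref{l:fork} and Lemma~\ref{l:count}(b)
applied to $L^+$, some hinge-tree of $L$ has at least $M$ nodes and at most two
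boundary edges. Hence $M\le2\,\Psi^*(L)$. A subset of $V\setminus L_{\sel}$ with
$k$ components has at most $kM$ nodes and at least $k$ boundary edges, so
$\Psi^*(L_{\sel})\le M$. Finally, Lemma~\ref{l:upper} bounds the mistakes by
$\Upsilon\bigl(L_{\sel},\Phi_T(\by)\bigr)\le M\,\Phi_T(\by)$.
\end{proof}

\begin{remark}\label{r:tight}
The factor $3$ in Lemma~\ref{l:count}(a) cannot be lowered. Take any of the
infinitely many $p$ for which $3p-1$ is a power of two. Form a chain of $3p-1$
blocks of the same odd size $b\ge3$, with one separator node between consecutive
blocks. Let $p$ blocks be paths, attached at their ends, and let $2p-1$ blocks be
stars, attached at their centers. Then \sel\ first picks the $3p-2$ separators.
With suitable tie-breaking it next picks the $p$ midpoints of the paths. Stop it
there, at $t=4p-2$, let $L$ be the set of the $t/2$ star centers, and let
$K=4p-1$. For fixed $p$ and $b\to\infty$ we have
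$\Upsilon(L_{\sel},K)=(3p-1)b-p$, whereas $\Upsilon(L,K)\le pb+O(1)$ because the
leaves of the stars are isolated in $T\setminus L$. So the factor must be at least
$3-1/p$.
\end{remark}

\section{Conclusions}\label{s:concl}
The comparison between \sel\ and its competitors uses three facts. Every tree
that \sel\ splits is at least as large as every component it leaves, a centroid
leaves parts of at most half the size, and a tree has one edge fewer than it has
nodes. Remark~\ref{r:tight} shows that the resulting factor $3$ is the best one
for component functions. Passing from components to mistakes costs further
factors of two, and we do not know the best constants that can replace $6$ and
$\frac18$ in Theorem~\ref{t:main}.

\begin{thebibliography}{9}

\bibitem{AM26}
A.~Ahluwalia and A.~Mukhopadhyay.
Collective-influence-guided feedback-vertex-set selection for network
dismantling.
arXiv:2611.33164, 2026.

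\bibitem{BC01}
A.~Blum and S.~Chawla.
Learning from labeled and unlabeled data using graph mincuts.
In \emph{Proc.\ 18th International Conference on Machine Learning}, 2001.

\bibitem{BDSZ16}
A.~Braunstein, L.~Dall'Asta, G.~Semerjian, and L.~Zdeborov\'a.
Network dismantling.
\emph{Proceedings of the National Academy of Sciences}, 113, 2016.
arXiv:1603.08883.

\bibitem{CGVZ10}
N.~Cesa-Bianchi, C.~Gentile, F.~Vitale, and G.~Zappella.
Active learning on trees and graphs.
In \emph{Proc.\ 23rd Conference on Learning Theory}, pages 320--332, 2010.
Statement numbers refer to arXiv:1301.5112 (2013).

\bibitem{CLM25}
V.~Cohen-Addad, S.~Lattanzi, and S.~Meierhans.
Algorithms and hardness for active learning on graphs.
In \emph{Proc.\ 42nd International Conference on Machine Learning},
PMLR 267, pages 11200--11214, 2025.

\bibitem{GB09}
A.~Guillory and J.~Bilmes.
Label selection on graphs.
In \emph{Advances in Neural Information Processing Systems 22}, 2009.

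\bibitem{JMP26}
J.~John, S.~Meierhans, and M.~Probst Gutenberg.
An approximation algorithm for graph label selection.
In \emph{Proc.\ 43rd International Conference on Machine Learning}, 2026.
arXiv:2605.18623.

\bibitem{J69}
C.~Jordan.
Sur les assemblages de lignes.
\emph{Journal f\"ur die reine und angewandte Mathematik}, 70:185--190, 1869.

\end{thebibliography}

\end{document}
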